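# An Approximation Algorithm for Single-Source Water Distribution Network Design under Multiple Loadings and Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider the least-cost design of a water distribution network that must meet minimum head requirements under many demand patterns and link failures. We assume a single source and one pipe catalog, priced by the meter on all links. Pipes may be laid in parallel, and none exist beforehand. For a list of $M$ scenarios, each a demand pattern with at most $f$ failed links, we derive a linear programming lower bound and round it, in expected polynomial time, to a design that meets every head requirement exactly. Its cost exceeds the bound by a factor $O(S[(f+1)\log(nM)+(S\kappa\Lambda)^{1/\alpha}])$. Here $n$ is the size of the network, $S=O(\log n\log\log n)$, $\alpha\in[1,2]$ is the head-loss exponent, $\kappa$ is the ratio of the largest to the smallest allowable head loss, and $\Lambda$ is logarithmic in the spread of the demands. A similar approximation ratio, with further logarithmic factors, holds when each failure mode has an arbitrary polytope of demand patterns. Under standard complexity assumptions, the exponent of $\kappa$ is optimal, a polynomial dependence on $f$ is necessary, and no comparable guarantee exists if parallel pipes are forbidden or existing pipes are free.

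**Key words:** Water distribution systems, reliable network design, approximation algorithms, potential-based flows.

## 1. Introduction

A **Water Distribution System (WDS)** must deliver water at adequate pressure while its demands vary and some of its mains are out of service. Sherali and Smith (1997) identify the economical design of such a system as the general problem of the field. They solve its core subproblem, that of one loading on an intact network, and stress the need for lower bounds against which designs can be judged. This leaves a basic question. Can the general problem be given an efficiently computable lower bound, and a feasible design, that are provably close to each other?

Multiple loadings appear already in Alperovits and Shamir (1977), and Morgan and Goulter (1985) added pipe failures. Both methods are heuristic. Eiger *et al.* (1994) and Sherali and Smith (1997) introduced global branch-and-bound methods. Later exact approaches include the convex reformulation of Tasseff *et al.* (2020), the cuts of Börner *et al.* (2025), and the scenario generation of Thürauf *et al.* (2024) for uncertain loads. None has a polynomial running time guarantee. Approximation algorithms for potential-driven flows have been given for one loading of an intact network, by Chan *et al.* (2022) and Klimm *et al.* (2026).

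Much more is known when the designer may choose the routes of the flow. For buy-at-bulk design, see Awerbuch and Azar (1997), Guha *et al.* (2009), and Gholami and Hajiaghayi (2026). Gupta *et al.* (2010) treat protection against one failure. Adjiashvili *et al.* (2015) and Chekuri and Jain (2024a) study connectivity under listed failures. Chekuri and Jain (2024b) guarantee short paths from a source after $k-1$ failures, with link-specific costs, losing $O(k^3\log^6 n)$ in cost and $O(k^k\log^3 n)$ in length. These results do not apply to a WDS, because water chooses its own routes. Adding a pipe can lower the pressure at a node, so even the union of two feasible designs may be infeasible.

The present paper gives what is, to our knowledge, the first approximation guarantee for pressure-constrained design on general graphs under multiple loadings and failures. We assume a single source, a catalog common to all links, parallel pipes, and no existing pipes. Suppose that $\kappa$ is bounded, and that the number of scenarios and the spread of the demands are polynomial in $n$. Then, under the Hazen–Williams law, our design costs $O((f+1)\log^{2.08}n)$ times a linear programming bound. For polytopes of loadings, if the spread of the link lengths is also polynomial, the ratio to the optimum is $O((f+1)\log^{3.62}n)$.

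The approach has three parts. First, we replace the head requirements by an inequality that is linear in the pipe capacities and survives the addition of pipes. It implies the head requirements up to a logarithmic factor, by the truncation method of Stampacchia (1965); see van den Berg and Bucur (2014) for related continuous estimates. Second, we disaggregate by customer the product variables of Sherali and Smith, together with the products of conservation equations and heads that their Remark 3 leaves for investigation. Third, we round the resulting relaxation by laying random ring mains. The use of fundamental cycles of a low-stretch tree comes from Gupta *et al.* (2010, 2012), and our selection of trunk sizes is a filtering step as in Talwar (2002). The new point is that these rings satisfy the hydraulic inequality in all scenarios at once.

The remainder of this paper is organized as follows. Section 2 states the model, Section 3 derives the relaxation, and Section 4 presents the algorithm and the main theorem. Section 5 treats families of loadings, Section 6 proves the hardness results, and Section 7 concludes.

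## 2. Model Formulation

Consider the following notation. All data are rational.

- $G=(N,A)$: a connected undirected network with source $s$ and link lengths $L_e>0$. We put $n=|N|+|A|\ge4$.
- $A_0\subseteq A$: links that must be built. Both $A_0=\emptyset$ and $A_0=A$ are allowed.
- $\alpha\in[1,2]$: the fixed head-loss exponent, 1.852 for smooth flow and 2 for rough flow. We put $p=1+1/\alpha$.
- $c_k,a_k>0$, $k=1,\dots,K$: the price per meter and the *conveyance* of pipe type $k$. A segment of length $\ell$ carrying flow $Q$ loses head $\ell(|Q|/a_k)^\alpha$. Types are indexed so that $c_1/a_1\le\dots\le c_K/a_K$.
- $\Delta_v>0$: the source head minus the minimum head required at node $v\neq s$. We put $\kappa=\Delta_{\max}/\Delta_{\min}$.
- $F_r\subseteq A$, $r=1,\dots,M$: the failure modes, with $|F_r|\le f$. They may be empty or repeated.
- $\mathcal B_r$: a nonempty compact set of nonnegative demand vectors $b$, with $b_s=0$, to be served in mode $r$. We write $b(U)=\sum_{v\in U}b_v$.
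- $B$: the largest total demand of any pattern.
- $\beta$: the smallest positive number among the peaks $\max_{b\in\mathcal B_r}b_v$, over all $r$ and $v$. We put $\Lambda=1+\ln(B/\beta)$.

A *pipe* spans a link and consists of segments of catalog types. A *design* is a finite collection of pipes, with at least one on each link of $A_0$. The failure of a link removes all of its pipes, so parallel pipes give no protection against it.

A pipe with length fractions $x_k$ has conveyance $(\sum_kx_ka_k^{-\alpha})^{-1/\alpha}$. Let $z_e$ be the total conveyance of the pipes on link $e$. Let $u_v$ be the head lost between $s$ and $v$, and let $|\nabla_eu|$ be the absolute difference of $u$ across $e$. A surviving link carries

$$Q_e=z_e\,(|\nabla_eu|/L_e)^{1/\alpha}\tag{1}$$

toward the end with the greater loss. Together with flow conservation and $u_s=0$, this determines the flows and losses on the part of the network connected to $s$ (Collins *et al.*, 1978). Since $u$ increases along the flow, the flow decomposes into paths from $s$.

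The reliable network design problem is as follows.

**RND:** Minimize the cost of the design, subject to the following for every $r$ and every $b\in\mathcal B_r$. Each node with $b_v>0$ is connected to $s$ by pipes outside $F_r$, and $u_v\le\Delta_v$ at each node so connected.

We assume that the required connections exist in $G-F_r$, since otherwise the problem is infeasible. We write $\nu[\cdot]$ for the optimal value of a problem.

REMARK 1 (*Scope*). Heads never exceed the source head, so upper bounds at or above that level are redundant. This is the case in the test problem of Sherali and Smith, which has one source, common prices, and $\kappa=2$. For fixed $f$, the failure of any $f$ links is described by polynomially many modes. Our designs never split a pipe, although they are compared with designs that may. □

## 3. Design of a Customer-Disaggregated Relaxation

In this section and the next, each $\mathcal B_r$ is a single vector $b^r$. We call $(r,v)$ a *request* if $b_v^r>0$. We use the convention $0/0=0$, and the fact that $(\lambda,w)\mapsto\lambda^{\alpha+1}/w^\alpha$ is convex and positively homogeneous, hence subadditive.

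### Reformulation Phase

Let $x_{ek}$ be the total length of type $k$ on link $e$, divided by $L_e$. For each request, $\lambda_{ek}^{rv}$ will represent the fraction of its water that uses type $k$ on $e$, and $w_{ek}^{rv}$ the conveyance allotted to it per unit of demand. Let $\delta(U)$ be the set of links leaving a node set $U$. Consider the following convex program in nonnegative variables, where (2b)–(2d) are imposed for every request.

$$\textbf{CR:}\quad\text{Minimize}\quad\sum_{e,k}c_kL_ex_{ek}\tag{2a}$$

$$\sum_{e\in\delta(U)}\sum_k\lambda^{rv}_{ek}\ge1\qquad\forall\,U\subset N\text{ with }s\in U,\ v\notin U\tag{2b}$$

$$\lambda^{rv}_{ek}\le x_{ek}\quad\forall e,k,\qquad\lambda^{rv}_{ek}=0\quad\forall e\in F_r,\ \forall k\tag{2c}$$

$$\sum_{e,k}L_e\,\frac{(\lambda^{rv}_{ek})^{\alpha+1}}{(w^{rv}_{ek})^\alpha}\le\Delta_v\tag{2d}$$

$$\sum_vb_v^r\,w^{rv}_{ek}\le a_kx_{ek}\qquad\forall r,e,k\tag{2e}$$

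$$\sum_kx_{ek}\ge1\qquad\forall e\in A_0.\tag{2f}$$

Constraints (2b) state that a unit flow from $s$ to $v$ exists, so they have a polynomial-size formulation.

### Linearization Phase

Choose integers $i_0\le i_1$, of polynomially bounded magnitude, such that $2^{\lceil i_0\alpha\rceil}\sum_eL_e\le\Delta_{\min}$ and $2^{i_1}\ge B/\min_ka_k$. For each request, introduce variables $\lambda_{eki}\ge0$ for $i_0\le i\le i_1$. Substitute $\lambda_{ek}=\sum_i\lambda_{eki}$ and $w_{ek}=\sum_i2^{-i}\lambda_{eki}$, and replace (2d) by

$$\sum_{e,k,i}L_e\,2^{\lceil i\alpha\rceil}\lambda_{eki}\le9\Delta_v.\tag{3}$$

This gives a linear program **LR** of polynomial size.

PROPOSITION 1. *Both $\nu[\mathrm{CR}]$ and $\nu[\mathrm{LR}]$ are at most $\nu[\mathrm{RND}]$. Multiplying $x$ and $w$ by 9 turns any feasible solution of LR into one of CR.*

*Proof.* Take a feasible design. Let $x_{\pi k}$ be the fraction of pipe $\pi$ made of type $k$, and put $x_{ek}=\sum_{\pi\text{ on }e}x_{\pi k}$. Then (2a) is the cost and (2f) holds.

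Fix $r$, let $Q_\pi$ be the pipe flows, and decompose them into paths. Let $q_\pi^v$ be the fraction of the demand of $v$ that passes through $\pi$. Then $\sum_vb^r_vq^v_\pi=Q_\pi$ and $\sum_{\pi\text{ on }e}q_\pi^v\le1$. Every path to $v$ loses the same head $u_v$, so

$$\sum_e\sum_{\pi\text{ on }e}\sum_kL_e\,q_\pi^vx_{\pi k}(Q_\pi/a_k)^\alpha=u_v\le\Delta_v.\tag{4}$$

Summing over the pipes on $e$ with $Q_\pi>0$, put

$$\lambda_{ek}^{rv}=\sum_\pi q^v_\pi x_{\pi k},\qquad w_{ek}^{rv}=\sum_\pi q^v_\pi x_{\pi k}\,a_k/Q_\pi .$$

Constraints (2b), (2c) and (2e) are immediate, and (2d) follows from (4) by subadditivity.

For LR, assign the term $q_\pi^vx_{\pi k}$ to the least $i\ge i_0$ with $2^i\ge Q_\pi/a_k$. Since $Q_\pi\le B$, we have $i\le i_1$. The resulting $w$ is no larger than before. If $i>i_0$, then $2^{\lceil i\alpha\rceil}\le8(Q_\pi/a_k)^\alpha$. The terms with $i=i_0$ contribute at most $\Delta_{\min}$ to (3). Hence (3) follows from (4).

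Conversely, subadditivity gives $\lambda_{ek}^{\alpha+1}/w_{ek}^\alpha\le\sum_i2^{i\alpha}\lambda_{eki}$. Multiplying $w$ by 9 therefore yields (2d), and multiplying $x$ by 9 preserves the other constraints. □

## 4. Rounding Algorithm

### 4.1. A Monotone Certificate for the Head Requirements

For $z\ge0$, $F\subseteq A$ and $u\in\mathbb R^N$, define

$$\mathcal E_F(z;u)=\sum_{e\notin F}z_eL_e^{1-p}|\nabla_eu|^p.$$

Given $h>0$, we say that $z$ *supports $(F,b)$ at level $h$* if

$$\sum_vb_v|u_v|^p\le h^{1/\alpha}\,\mathcal E_F(z;u)\qquad\text{for all }u\in\mathbb R^N\text{ with }u_s=0.\tag{5}$$

Unlike feasibility, this property is preserved when pipes are added. The next result holds for general sets $\mathcal B_r$.

PROPOSITION 2. *Suppose that a design supports $(F_r,b)$ at level $h$ for every $b\in\mathcal B_r$. Then, in mode $r$ and for each such $b$, all nodes with positive demand are connected to $s$, and all head losses are at most $h\Lambda$.*

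*Proof.* Write $\mathcal E(\cdot)=\mathcal E_{F_r}(z;\cdot)$. Applying (5) to the indicator of the nodes not connected to $s$ shows that they have no demand.

Fix $b\in\mathcal B_r$, and let $u$ be the actual losses, extended by zero to the disconnected nodes. For $\tau\ge0$, put

$$\varphi=(u-\tau)_+,\qquad\Phi(\tau)=\sum_vb_v\varphi_v,\qquad m(\tau)=b(\{v:u_v>\tau\}).$$

Multiply the conservation equation at each $v$ by $\varphi_v$ and sum. Since $\varphi$ is nondecreasing along the flow, we obtain $\sum_eQ_e|\nabla_e\varphi|=\Phi(\tau)$. By (1) and $|\nabla_e\varphi|\le|\nabla_eu|$, it follows that

$$\mathcal E(\varphi)\le\Phi(\tau).\tag{6}$$

Hölder's inequality, (5) and (6) give

$$\Phi(\tau)^p\le m(\tau)^{p-1}\sum_vb_v\varphi_v^p\le(h\,m(\tau))^{p-1}\,\Phi(\tau),$$

so $\Phi\le hm$. The function $\Phi$ is continuous and piecewise linear, with derivative $-m$. Therefore $\Phi(\tau)\le hB\exp(-\tau/h)$.

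Let $v$ have a positive peak in mode $r$, and suppose that $u_v\ge h$. Take $\tau=u_v-h$, so that $\varphi_v=h$. Apply (5) to $\varphi$ with a pattern that attains the peak of $v$. By (6),

$$\beta h^p\le h^{p-1}\mathcal E(\varphi)\le h^pB\exp(1-u_v/h),$$

which gives $u_v\le h\Lambda$. Hence $\Phi(h\Lambda)=0$. By (6), the function $(u-h\Lambda)_+$ is then constant on the component of $s$, and so it vanishes there. □

### 4.2. Trunks and Rings

For a spanning tree $T$, let $T(e)$ be the tree path between the ends of link $e$. Call $T^+(e)=T(e)\cup\{e\}$ the *ring* of $e$. We use the theorem of Abraham and Neiman (2019), in the distributional form given by the duality argument of Alon *et al.* (1995). It states that one can sample, in polynomial time, a spanning tree $T$ such that

$$\mathbb E\sum_{g\in T^+(e)}L_g\le S\,L_e\quad\forall e\in A,\qquad\text{where }S=O(\log n\log\log n).\tag{7}$$

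The following procedure takes a feasible solution $(x,\lambda,w)$ of CR, of objective value $V$, and a level $h>0$.

**Initialization Step.** Put $t=8(f+2)$ and $R=\lceil8\ln(4nM)\rceil$. Perform $R$ independent rounds of Steps 1–3.

**Step 1. Tree Step.** Sample $T$ as in (7).

**Step 2. Trunk Step.** For each $g\in T$, put $X_{gk}=\sum_{e:\,g\in T(e)}x_{ek}$. If $\sum_kX_{gk}<1/2$, do nothing. Otherwise, let $k(g)$ be the least index with $\sum_{k\le k(g)}X_{gk}\ge1/2$, and put $Z_g=\sum_{k\ge k(g)}a_kX_{gk}$. Among the types $k\le k(g)$, select a type $k^*$ of least price. Lay $\lceil tZ_g/a_{k^*}\rceil$ pipes of type $k^*$ on $g$.

**Step 3. Ring Step.** Independently for each $(e,k)$, and independently of $T$, round $tx_{ek}$ to an adjacent integer $Y_{ek}$ with mean $tx_{ek}$. Lay $Y_{ek}$ pipes of type $k$ on every link of $T^+(e)$.

**Step 4. Scaling Step.** After all rounds, replace each pipe by $J$ copies, where

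$$J=\left\lceil\frac{8}{tR}\left(\frac{16S\Delta_{\max}}{h}\right)^{1/\alpha}\right\rceil .$$

Finally, add one pipe of least price on each link of $A_0$.

Numbers of identical pipes are stored in binary. We first analyze a single round.

PROPOSITION 3. *A round has expected cost at most $3tSV$. Let $z$ be the conveyance that it lays. There are random vectors $\omega^{rv}\ge0$ with $\sum_vb_v^r\omega^{rv}\le z$ for every $r$, such that each request satisfies the following with probability at least $1/2$:*

$$|u_v|^p\le\frac2t\,(16S\Delta_{\max})^{1/\alpha}\,\mathcal E_{F_r}(\omega^{rv};u)\qquad\text{for all }u\text{ with }u_s=0.\tag{8}$$

*Proof.* Consider the trunk on $g$. The choice of $k^*$ gives $c_{k^*}\le2\sum_kc_kX_{gk}$. The ordering of the types gives $c_{k^*}Z_g/a_{k^*}\le\sum_kc_kX_{gk}$. So this trunk costs at most $(t+2)L_g\sum_kc_kX_{gk}$. By (7), the trunks have expected cost at most $(t+2)SV$, and the rings at most $tSV$. This proves the cost bound.

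Below, sums over $(e,k)$ are restricted to $x_{ek}>0$. Define

$$\mu_{gek}=t\,\mathbf 1[g\in T(e),\ k\ge k(g)]+\frac{Y_{ek}}{x_{ek}}\,\mathbf 1[g\in T^+(e)],$$

where the first term is zero if $k(g)$ is undefined. By construction and (7),

$$z_g\ge\sum_{e,k}\mu_{gek}\,a_kx_{ek},\qquad\mathbb E\sum_gL_g\,\mu_{gek}\le2tSL_e.\tag{9}$$

Put $\omega_g^{rv}=\sum_{e,k}\mu_{gek}w_{ek}^{rv}$. Then (2e) and (9) give $\sum_vb_v^r\omega^{rv}\le z$.

Now fix a request, drop its superscripts, and write $F=F_r$. We define two events.

*First event.* Put $y_e=\sum_kY_{ek}\lambda_{ek}/(tx_{ek})$. Let $G'$ be obtained from $G$ by contracting each of the at most $f+1$ components of $T-F$. The first event is that every cut of $G'$ separating $s$ from $v$ has $y$-capacity at least $1/2$.

Given $T$, there are at most $2^f$ such cuts. By (2b) and (2c), $t$ times the capacity of such a cut is a sum of independent variables in $[0,1]$, with mean at least $t$. The Chernoff bound shows that the event fails with probability at most $2^f\exp(-t/8)<1/4$.

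*Second event.* Put $W=\sum_{g,e,k}\mu_{gek}L_g\lambda_{ek}^{\alpha+1}/w_{ek}^\alpha$. By (9) and (2d), $\mathbb EW\le2tS\Delta_{\max}$. The second event, $W\le8tS\Delta_{\max}$, therefore fails with probability at most $1/4$.

Suppose that both events occur. By the max-flow min-cut theorem, $G'$ has a unit flow $\psi$ from the component of $s$ to that of $v$, with $|\psi_e|\le2y_e$. (Take $\psi=0$ if these components coincide.) This flow uses only links that join different components and have $y_e>0$. Such links belong neither to $F$ nor to $T$.

Define a unit flow $\xi$ from $s$ to $v$ in $G$ as follows. Send one unit along the tree path from $s$ to $v$. Then, for each link $e$ used by $\psi$, add a circulation of value $\psi_e$ around $T^+(e)$.

We claim that $\xi$ vanishes on $F$. Outside $T$, it agrees with $\psi$. The image of $\xi$ in $G'$ is thus $\psi$ plus the restriction of $\xi$ to $F\cap T$. Both this image and $\psi$ are unit flows between the same components, so the restriction is a circulation in $G'$. But $F\cap T$ forms a tree in $G'$, so the circulation is zero. This proves the claim.

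Next, let $g$ lie on the tree path from $s$ to $v$. The links $e$ with $g\in T(e)$ form a cut separating $s$ from $v$, so their total $\lambda$-value is at least 1. In particular, $k(g)$ is defined. By (2c), the types $k<k(g)$ contribute less than $1/2$ to this total. Hence

$$1\le2\sum_{e:\,g\in T(e)}\ \sum_{k\ge k(g)}\lambda_{ek}.$$

Combining this with $|\psi_e|\le2y_e$, we obtain $|\xi_g|\le(2/t)\sum_{e,k}\mu_{gek}\lambda_{ek}$ for every link $g$.

For any $u$ with $u_s=0$, Hölder's inequality with exponents $\alpha+1$ and $p$ now gives

$$|u_v|\le\sum_{g\notin F}|\xi_g||\nabla_gu|\le\frac2t\sum_{g\notin F}\sum_{e,k}\mu_{gek}\lambda_{ek}|\nabla_gu|\le\frac2t\,W^{1/(\alpha+1)}\,\mathcal E_F(\omega;u)^{1/p}.$$

Raising this to the power $p$ and using the second event yields (8). □

PROPOSITION 4. *Given $h>0$ and a feasible solution of CR of value $V$, one can find in expected polynomial time a design that supports every $(F_r,b^r)$ at level $h$ and has cost*

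$$O\Big(S\big[(f+1)\log(nM)+(S\Delta_{\max}/h)^{1/\alpha}\big]\Big)\,V.$$

*Proof.* By Hoeffding's inequality, a given request has both events in fewer than $R/4$ rounds with probability at most $\exp(-R/8)\le1/(4nM)$. So, with probability at least $3/4$, every request has both events in at least $R/4$ rounds. In that case, sum (8) over those rounds, multiply by $b_v^r$, and sum over $v$. With $z$ the total conveyance before Step 4, this gives

$$\sum_vb_v^r|u_v|^p\le\frac8{tR}(16S\Delta_{\max})^{1/\alpha}\,\mathcal E_{F_r}(z;u).$$

After Step 4, therefore, (5) holds.

By Markov's inequality, the rounds cost at most $12tRSV$ with probability at least $3/4$. By (2f), the final pipes on $A_0$ cost at most $V$. The total is then at most

$$12tRSJV+V\le12S\big[tR+8(16S\Delta_{\max}/h)^{1/\alpha}\big]V+V.$$

The first event can be checked by a minimum cut computation, and the second event and the cost by summation. Irrational quantities need only be bounded to within a constant factor, which changes only the constants. An attempt succeeds with probability at least $1/2$, and we repeat until one does. □

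THEOREM 1 (*Lists of Scenarios*). *Suppose that each $\mathcal B_r$ in Problem RND is a single pattern. A randomized algorithm finds, in expected polynomial time, a feasible design whose cost $C$ satisfies*

$$\nu[\mathrm{LR}]\le\nu[\mathrm{RND}]\le C\le O\Big(S\big[(f+1)\log(nM)+(S\kappa\Lambda)^{1/\alpha}\big]\Big)\,\nu[\mathrm{LR}].$$

*The design remains feasible if any further pipes are added to it.*

*Proof.* Solve LR, convert its solution by Proposition 1, and apply Proposition 4 with $h=\Delta_{\min}/\Lambda$. By Proposition 2, all losses are at most $\Delta_{\min}$. Adding pipes preserves (5). □

REMARK 2 (*Elevating the Source*). Suppose that the source head can be raised by $H\in[0,H^U]$ at cost $c_sH$, as in Sherali and Smith (1997). Try $H=0$ and each $H=2^i\Delta_{\min}\le H^U$ with $i\ge0$. Use the limits $2(\Delta_v+H)$ in LR and the level $h=(\Delta_{\min}+H)/\Lambda$, and keep the cheapest result. If $H^*$ is optimal, the largest trial value $H\le H^*$ satisfies $\Delta_v+H^*\le2(\Delta_v+H)$. Hence the same ratio to the optimum holds, with $2\kappa$ in place of $\kappa$. □

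REMARK 3 (*The Factor $\Lambda^{1/\alpha}$*). This factor is a real feature of CR. Take a path from $s$ with $D$ links, one pipe type with $a=c=1$, no failures, and all limits equal to 1. Let link $i$ have length $2^i$, and let its far end have demand $2^{(D-i)p}$. Then $\Lambda=O(D)$.

Giving customer $i$ the values $\lambda=1$ and $w=2^{(i+1)/\alpha}$ on its path shows that $\nu[\mathrm{CR}]\le4D\,2^{Dp}$. In a feasible design, a link that loses head $h_i$ costs at least $2^{Dp}h_i^{-1/\alpha}$, and $\sum_ih_i\le1$. By convexity, the design costs at least $D^{1+1/\alpha}2^{Dp}$. The gap is thus $\Omega(\Lambda^{1/\alpha})$. □

## 5. Extension to Families of Loadings

We now allow general sets $\mathcal B_r$. We assume only that, given $r$ and $U\subseteq N$, a pattern maximizing $b(U)$ over $\mathcal B_r$ can be found in polynomial time. This covers all polytopes given by linear inequalities, such as those limiting the number of simultaneous peak demands. Put

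$$\hat b(U)=\max_r\max_{b\in\mathcal B_r}b(U),\qquad I=\lceil\log_2(4nL_{\max}/L_{\min})\rceil,$$

and call $v$ a *customer* if $\hat b(\{v\})>0$.

We first build a network that collects the demands along fixed walks. It will reduce the problem to at most $2f$ patterns per failure mode. The cost argument uses disjoint moats, in the manner of Goemans and Williamson (1995).

PROPOSITION 5. *Given $0<h\le\Delta_{\max}$, one can find in expected polynomial time a collection of pipes with conveyance $z^0$, and a walk $P_v$ from each customer $v$ to $s$, with the following properties.*

*(i) The pipes cost $O\big((I\log n\cdot\Delta_{\max}/h)^{1/\alpha}\log^2n\big)\,\nu[\mathrm{RND}]$.*

*(ii) Let $F\subseteq A$, and let $j(v)$ be the end of any initial part of $P_v$ that avoids $F$. Then, for all $b\in\bigcup_r\mathcal B_r$ and all $u$,*

$$\sum_vb_v|u_v-u_{j(v)}|^p\le h^{1/\alpha}\,\mathcal E_F(z^0;u).\tag{10}$$

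*Proof.* Let $d$ be the shortest-path distance in $G$. Mendel and Naor (2007) show that, for $0<\varepsilon<1$, every $q$-point metric has a subset of at least $q^{1-\varepsilon}$ points that is within distortion $128/\varepsilon$ of an ultrametric. Such a subset can be found in expected polynomial time.

Apply this repeatedly with $\varepsilon=1/\log_2n$. Each application removes at least half of the remaining customers, so we obtain a partition into $O(\log n)$ classes. Put $\Gamma=128\log_2n$. Within a class, two points joined by a chain of steps of length at most $\sigma$ are at distance at most $\Gamma\sigma$. We treat each class $X$ separately and superimpose the results.

*Construction.* Put $\sigma_i=2^iL_{\min}/4$ for $i\ge0$. The *clusters* of level $i$ are the components of $X$ under the relation $d\le2\sigma_i$. Choose a center in each cluster. Call a cluster $C$ of level $i$ *active* if $d(s,C)>\sigma_i$. The clusters of level 0 are active singletons, subclusters of active clusters are active, and no cluster of level $I$ is active.

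For an active cluster $C$ of level $i$, consider the cluster of level $i+1$ containing it. Let $P_C$ be a shortest path from the center of $C$ to the center of that cluster if the latter is active, and to $s$ otherwise. In both cases its length is at most $6\Gamma\sigma_i$. Along $P_C$, lay conveyance at least

$$z_C=\hat b(C)\,(6\Gamma\sigma_iI/h)^{1/\alpha}.$$

Using the best single type, this costs at most $\hat c(z_C)$ per meter, where $\hat c(z)=\min_kc_k(1+z/a_k)$. The walk $P_v$ concatenates the paths of the active clusters containing $v$.

*Proof of (ii).* An initial part of $P_v$ consists of at most $I$ pieces, each contained in some $P_C$. Two applications of Hölder's inequality give

$$|u_v-u_{j(v)}|^p\le\sum_{C\ni v}(6\Gamma\sigma_CI)^{1/\alpha}\sum_{e\in P_C\setminus F}L_e^{1-p}|\nabla_eu|^p,$$

where $C$ ranges over active clusters and $\sigma_C$ is the radius of the level of $C$. Multiply by $b_v$, sum over $v$, and use $b(C)\le\hat b(C)$. This gives (10).

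*Proof of (i).* Regard the links as intervals. For an active cluster $C$ with $\sigma=\sigma_C$, its *moat* is the set of points whose distance from $C$ lies in $(\sigma/2,\sigma)$. A point of this moat is farther than $\sigma$ from $X\setminus C$. Its distance from $X$ therefore determines the level, and its nearest points in $X$ determine $C$. So the moats of one class are disjoint.

Fix any feasible design. For $\tau\in(\sigma/2,\sigma)$, let $z(\tau)$ and $c(\tau)$ be the total conveyance and total price of the segments at the points at distance $\tau$ from $C$. These are well defined for all but finitely many $\tau$. Distance from $C$ has slope $\pm1$ along links, so the design spends $\int c(\tau)\,d\tau$ in the moat. Choosing the type present with least $c_k/a_k$ shows that $\hat c(z(\tau))\le2c(\tau)$.

Take a mode and a pattern attaining $\hat b=\hat b(C)$, and decompose the actual flow into paths. Consider a segment of conveyance $a$ that carries flow $Q$, of which $Q'$ is destined for $C$. Its head loss per meter, weighted by $Q'$, is $Q'(Q/a)^\alpha\ge(Q')^{\alpha+1}/a^\alpha$. Since $d(s,C)>\sigma$, the flows $Q'$ at each distance $\tau$ total at least $\hat b$. By subadditivity,

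$$\int_{\sigma/2}^{\sigma}\frac{\hat b^{\,\alpha+1}}{z(\tau)^\alpha}\,d\tau\le\sum_{v\in C}b_vu_v\le\hat b\,\Delta_{\max}.$$

Hence $z(\tau)\ge\zeta:=\hat b\,(\sigma/(4\Delta_{\max}))^{1/\alpha}$ on a set of measure at least $\sigma/4$. The design therefore spends at least $\sigma\hat c(\zeta)/8$ in the moat.

Now $z_C=\theta\zeta$, where $\theta=(24\Gamma I\Delta_{\max}/h)^{1/\alpha}\ge1$. Since $\hat c(\theta\zeta)\le\theta\hat c(\zeta)$, our pipes on $P_C$ cost at most $6\Gamma\sigma\theta\hat c(\zeta)$. This is at most $48\Gamma\theta$ times the amount spent in the moat. Summing over moats and classes proves (i). □

THEOREM 2 (*Families of Loadings*). *Suppose that $b(U)$ can be maximized over each $\mathcal B_r$ in polynomial time. A randomized algorithm finds, in expected polynomial time, a feasible design for Problem RND of cost*

$$O\Big((f+1)\big[S\log(nM)+(\kappa\Lambda I\log n)^{1/\alpha}\log^2n\big]\Big)\,\nu[\mathrm{RND}].$$

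*Proof.* Put $h=\Delta_{\min}/[\Lambda(16(f+1))^\alpha]$ and apply Proposition 5.

For each mode $r$, let $j_r(v)$ be the first node on $P_v$ that is either $s$ or an end of a link of $F_r$. The walk up to that node avoids $F_r$. Let $U_{rj}=\{v:j_r(v)=j\}$. For each of the at most $2f$ nodes $j\ne s$ that occur, find $b^{rj}\in\mathcal B_r$ maximizing $b(U_{rj})$.

The scenarios $(F_r,b^{rj})$ form a list of length at most $2fM$, and every feasible design serves them. Apply Propositions 1 and 4 to this list at level $h$. (If it is empty, just lay a cheapest pipe on each link of $A_0$.) Let $z$ be the conveyance of the resulting design together with $z^0$. Since $(\Delta_{\max}/h)^{1/\alpha}=16(f+1)(\kappa\Lambda)^{1/\alpha}$, the total cost is as stated.

To prove feasibility, fix $r$ and $u$ with $u_s=0$. Put

$$\|u\|_b=\Big(\sum_vb_v|u_v|^p\Big)^{1/p},\qquad\bar u_v=u_{j_r(v)},\qquad\eta^p=h^{1/\alpha}\mathcal E_{F_r}(z;u).$$

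By (10), $\|u-\bar u\|_b\le\eta$ for every $b\in\mathcal B_r$. By Proposition 4, $\|u\|_{b^{rj}}\le\eta$. Hence $\|\bar u\|_{b^{rj}}\le2\eta$. For any $b\in\mathcal B_r$ and $j\neq s$, it follows that

$$b(U_{rj})|u_j|^p\le b^{rj}(U_{rj})|u_j|^p\le(2\eta)^p\le4\eta^p.$$

Summing over $j$ gives $\|\bar u\|_b^p\le8f\eta^p$. Consequently,

$$\|u\|_b^p\le2\big(\|u-\bar u\|_b^p+\|\bar u\|_b^p\big)\le16(f+1)\eta^p.$$

Thus $z$ supports every $(F_r,b)$ with $b\in\mathcal B_r$ at level $\Delta_{\min}/\Lambda$. Proposition 2 completes the proof. □

## 6. Limits on Possible Improvements

We now examine the roles of $\kappa$, $f$, parallel pipes, and existing pipes. All instances below have $A_0=\emptyset$, one pattern per mode, and a single pipe type with $a=c=1$.

PROPOSITION 6.

*(a) For any constants $\varepsilon,C>0$, it is NP-hard to approximate RND within $n^C\kappa^{1/\alpha-\varepsilon}$, even with $f=0$, $M=1$ and polynomially bounded data.*

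*(b) If at most one pipe may be laid on each link, deciding feasibility is NP-hard. If instead two existing pipes are provided free of charge, approximation within $2^{n^C}$ is NP-hard for every constant $C$. Both statements hold with $f=0$, $M=1$ and $\kappa\le9$.*

*(c) There is a constant $\gamma'>0$ such that, for every constant $C$, no polynomial-time algorithm has ratio $f^{\gamma'}\log^Cn$, unless NP has quasi-polynomial-time algorithms. This holds with $\kappa=\Lambda=1$ and $M\le n$.*

*Proof.* For (a) and (b), we use the following NP-complete problem (van 't Hof *et al.*, 2009). Given a connected graph $G_0$ and disjoint nonempty node sets $Z_1,Z_2$, decide whether $G_0$ has node-disjoint connected subgraphs containing $Z_1$ and $Z_2$, respectively. Fix $v_1\in Z_1$ and $v_2\in Z_2$, and join a new source $s$ to each by a link, called a *feeder*.

(a) Give all links unit length. Let $q$ be a large integer with $q^\alpha$ integral. Nodes of $Z_1$ have demand 1 and limit 1. Nodes of $Z_2$ have demand $q$. All nodes outside $Z_1$ have limit $\kappa=q^\alpha$.

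If the subgraphs exist, lay $n^2$ pipes on each feeder and on each link of their spanning trees. This design is feasible and costs at most $n^3$.

Conversely, consider a feasible design of cost less than $q/n$. Each node of $Z_1$ is reached by a flow path on which $u\le1$. The link flows decompose into at most $n$ paths, so each node of $Z_2$ is reached by a path carrying at least $q/n$. Every link has fewer than $q/n$ pipes, so every link on such a path loses more than 1. Thus $u>1$ at all of its nodes other than $s$.

In particular, $u_{v_1}\le1<u_{v_2}$. The paths of the first kind therefore start through $v_1$, and those of the second kind through $v_2$. Their unions give the required subgraphs. The gap is $q/n^4$, and taking $q$ to be a sufficiently large polynomial in $n$ proves (a).

(b) Give the feeders length $L\ge n$, and the other links length $1/(16n)$. Spread a demand of 1 evenly over $Z_1$ and a demand of 3 evenly over $Z_2$. The limit is $L+1$ on $Z_1$ and $9L+1$ elsewhere. No pipe carries more than 4, so losses differ by at most 1 within a connected built part of $G_0$.

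If the subgraphs exist, one pipe on each feeder and on each link of their spanning trees is feasible. Apart from the feeders, this costs at most 1.

Conversely, take a feasible design with at most one pipe per feeder. If $v_1$ and $v_2$ lie in the same built part of $G_0$, some feeder carries at least 2. Then $u_{v_1}\ge2L-1>L+1$, a contradiction. So they lie in different parts.

The part containing $v_1$ has demand at most $1+1/L$. The other feeder therefore carries at least 2, so its part contains no node of $Z_1$. Hence the first part contains all of $Z_1$. It contains no node of $Z_2$, since this would raise its demand to at least $1+3/n$. The required subgraphs thus exist.

This proves the first statement. For the second, let the existing pipes be one on each feeder. The optimal cost is then at most 1 if the subgraphs exist, and at least $L$ otherwise. Take $L>2^{n^C}$.

(c) We use a label-cover reduction of the type in Kortsarz (2001). By Raz (1998), in the regular form of Feige (1998), there is $\gamma>0$ with the following property. A SAT instance of size $n_0$ can be transformed, in time $n_0^{O(\ell)}$, into a biregular bipartite graph with sides $\mathcal X,\mathcal Y$, degrees at most $5^\ell$, and at most $7^\ell$ labels per vertex. Each edge $xy$ carries a map $\pi_{xy}$ from the labels of $x$ to those of $y$. If the instance is satisfiable, some labeling respects all the maps. Otherwise, no labeling respects more than a fraction $2^{-\gamma\ell}$ of them.

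For each vertex and each of its labels, create a *label link* with an entry end and an exit end. Its length is $1/|\mathcal X|$ or $1/|\mathcal Y|$, according to the side. Add the following connectors, of total length 1. Join $s$ to the entry of every label link on side $\mathcal X$. For each edge $xy$, join the exit of each $(x,i)$ to the entry of $(y,\pi_{xy}(i))$, and join the exit of each $(y,j)$ to a new node $v_{xy}$.

The scenario for $xy$ has unit demand at $v_{xy}$ only. It fails every connector that was created for another edge and touches a label link of $x$ or $y$. Thus $f\le3\cdot35^\ell$. Set all limits equal to the total length of the links, so that only connectivity matters. The scenario can be served only if some $(x,i)$ and $(y,\pi_{xy}(i))$ are both built.

A satisfying labeling gives a design of cost at most 3. Conversely, consider a feasible design of cost $C_0$. On each side, the average number of built labels is at most $C_0$. By biregularity, at least half of the edges have at most $4C_0$ built labels at both ends. Choosing built labels at random respects an expected fraction at least $1/(32C_0^2)$ of the maps. In the unsatisfiable case, therefore, $C_0\ge2^{\gamma\ell/2}/6$.

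Take $\ell=\lceil\log_2n_0\rceil$ and $\gamma'=\gamma/12$. The reduction runs in quasi-polynomial time, and the gap $2^{\gamma\ell/2}/18$ exceeds $f^{\gamma'}\log^Cn$ for large $n_0$. □

## 7. Summary and Conclusions

In this paper, we have bounded the gap between a polynomial-size linear program and the true optimum of the reliable design problem, for a single source, a common catalog, parallel pipes, and no existing pipes. The gap is linear in the number of simultaneous failures and proportional at worst to $\kappa^{1/\alpha}$, with logarithmic dependence on the other parameters. The design attaining the bound satisfies the head requirements under the actual nonlinear flows. For infinite families of loadings, at most $2f$ patterns per failure mode, together with one collecting network, suffice for a similar guarantee.

We mention three directions that remain open. First, our proofs use common prices and a single source head in an essential way. Link-specific catalogs and several capacitated reservoirs are not covered. Second, for fixed $f$ and $\kappa$, we do not know whether the logarithmic factors are necessary. Finally, the constants in our analysis are large and we report no computations. The practical value of CR as a bound within a branch-and-bound method has yet to be tested.
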